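\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\ }
\title{On normal limits of Studentized $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies which normal laws can be limits of a jackknife Studentized $U$-statistic. For kernels of any order that have slightly fewer than two moments, the limit is standard normal if and only if the first projection of the kernel is in the domain of attraction of the normal law. Neither non-degeneracy nor a negligibility condition is assumed. For a kernel of rank $r$ with all moments below two, the variance of a centred normal limit lies between $1/r^2$ and $1/r$, and both bounds are attained. For such kernels of order two, the possible variances are exactly $1$, $1/2$ and $1/4$.
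\end{abstract}

\section{Introduction}

Gin\'e, G\"otze and Mason \cite{ggm} proved that Student's statistic is asymptotically standard normal if and only if the observations are centred and in the domain of attraction of the normal law. Cs\"org\H{o}, Szyszkowicz and Wang \cite{csw} added Donsker's theorem to this equivalence. Nasari \cite{n1,n2} carried the sufficiency half over to $U$-statistics, extending the work of Hoeffding \cite{hof}, Arvesen \cite{arv}, and Miller and Sen \cite{ms}. Here we prove a converse and study the other normal laws that Studentization can produce.

The difficulty lies with degenerate kernels. Their Studentized statistics behave like $G/|\nabla G|$, where $G$ is a polynomial in an unbounded number of Gaussian variables. Such a ratio may have no moments, so the method of \cite{ggm} does not apply. It may also be exactly normal when $G$ is not, as Shepp \cite{shepp} observed for a product of two independent normal variables. We show that the law of the ratio near zero always carries information on the degree of $G$. This excludes the standard normal law and gives sharp bounds on the variance of any other centred normal limit.

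\section{Main results and Background}

Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $F$. Let $h$ be a symmetric kernel of order $m\ge1$ such that $h(X_1,\ldots,X_m)$ is integrable, with mean $\theta$, and is not a.s.\ constant. Write $C(n,k)$ for the family of $k$-element subsets of $\{1,\ldots,n\}$, and $X_I=(X_i)_{i\in I}$. For a symmetric kernel $f$ of order $k$, put
$$U_n(f)=\binom nk^{-1}\sum_{I\in C(n,k)}f(X_I),\qquad
J_n^2(f)=\frac{n-1}{n}\sum_{i=1}^n\big(U^i_{n-1}(f)-U_n(f)\big)^2,$$
where $U^i_{n-1}$ is computed without $X_i$. Thus $J_n=J_n(h)$ is the jackknife standard error of $U_n=U_n(h)$. The Studentized process and statistic are
$$T_n(t)=\frac{[nt]}{n}\,\frac{U_{[nt]}-\theta}{J_n},\quad 0\le t\le1,\qquad T_n=T_n(1),$$
with $T_n(t)=0$ if $[nt]<m$ or $J_n=0$.

The Hoeffding projections
$$\tilde h_k(x_1,\ldots,x_k)=\int h\;d(\delta_{x_1}-F)\cdots d(\delta_{x_k}-F)\,dF^{m-k}$$
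are \emph{canonical}, that is, centred in each variable when the others are fixed. They satisfy
\begin{equation}\label{hoef}
U_n-\theta=\sum_{k=1}^m\binom mk U_n(\tilde h_k).
\end{equation}
Throughout, $Z$ is a standard normal variable independent of everything else, and $|\cdot|$ is the Euclidean norm.

\head{Definition.} The \emph{rank} of $h$ is the least $r\ge1$ for which $\tilde h_r$ is not a.s.\ zero. We write $\xi\in DAN$ if the partial sums of independent copies of $\xi$, centred and scaled by suitable constants, converge in distribution to $N(0,1)$. In particular, a constant is not in $DAN$.

\head{Theorem 1.} \emph{For every $m$ there is a number $p(m)\in[4/3,2)$ with the following property. If $\E|h|^{p(m)}<\infty$, then, as $n\to\infty$, the following statements are equivalent:}
\begin{itemize}
\item[(a)] $\tilde h_1(X_1)\in DAN$;
\item[(b)] $T_n^2\to_d Z^2$;
\item[(c)] $T_n\to_d N(0,1)$;
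\item[(d)] \emph{$T_n(\cdot)\to_d W(\cdot)$ on $D[0,1]$ with the sup-norm, where $W$ is a standard Wiener process;}
\item[(e)] \emph{the observations and a standard Wiener process $W$ can be defined on one probability space so that}
$$\sup_{0\le t\le1}\big|T_n(t)-n^{-1/2}W(nt)\big|=o_P(1).$$
\end{itemize}
\emph{For kernels of rank one, $\E|h|^{4/3}<\infty$ suffices.}

\head{Remark 1.} Statement (b) says that the intervals $U_n\pm xJ_n$ have their nominal asymptotic coverage at every level. Statement (d) means convergence in distribution of all sup-norm continuous functionals that are measurable for the $\sigma$-field generated by the coordinates. The proof also gives a uniform gap. For each $r\ge2$ there are $p_r<2$ and $\delta_r>0$ such that every kernel of rank $r$ with $\E|h|^{p_r}<\infty$ satisfies
\begin{equation}\label{gap}
\limsup_{n\to\infty}\ \sup_{x\ge0}\big|\PP(|T_n|\le x)-\PP(|Z|\le x)\big|\ge\delta_r .
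\end{equation}

A degenerate kernel can nevertheless have a normal Studentized limit. Our second result describes these limits.

\head{Theorem 2.} \emph{Let $h$ have rank $r$, let $\E|h|^p<\infty$ for all $p<2$, and let $\sigma>0$.}
\begin{itemize}
\item[(a)] \emph{If $T_n^2\to_d\sigma^2Z^2$, then}
$$\frac1{r^2}\le\sigma^2\le\frac1r .$$
\emph{For every $r$, both $N(0,1/r^2)$ and $N(0,1/r)$ are limits of $T_n$ for some such kernels.}
\item[(b)] \emph{If $r=2$ and $T_n\to_dN(0,\sigma^2)$, then $\sigma^2=1/2$ or $\sigma^2=1/4$.}
\item[(c)] \emph{If $r=2$ and $\E h^2<\infty$, then $T_n$ has a centred normal limit if and only if}
$$\tilde h_2(x,y)=u(x)v(y)+v(x)u(y)\quad\text{a.e.},$$
\emph{where $u(X_1)$ and $v(X_1)$ are centred, square integrable and uncorrelated. The limit is then $N(0,1/4)$.}
\end{itemize}

We shall use the following known facts about sums.

\head{Theorem A.} \emph{Let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d., centred and not a.s.\ zero. Put $V_n^2=\sum_{i\le n}\xi_i^2$ and $R_n(t)=\sum_{i\le nt}\xi_i/V_n$, with $0/0=0$.}
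\begin{itemize}
\item[(i)] (\cite{csw}) \emph{If $\xi\in DAN$, then statement} (e) \emph{above holds with $R_n(t)$ in place of $T_n(t)$.}
\item[(ii)] (\cite{ggm}) \emph{If $R_n(1)$ is bounded in probability, then $\sup_n\E e^{cR_n^2(1)}<\infty$ for some $c>0$.}
\item[(iii)] (\cite{ob}) \emph{$\xi\in DAN$ if and only if $\max_{i\le n}|\xi_i|/V_n\to_P0$.}
\end{itemize}

\head{Remark 2.} The closest earlier results are sufficient conditions. Nasari \cite{n1} assumed $\tilde h_1(X_1)\in DAN$ and $\E|h|^{4/3}\log|h|<\infty$, and used the unobservable normalizer $(\sum\tilde h_1^2(X_i))^{1/2}$. In \cite{n2} he treated the jackknife under $\E|h|^{5/3}<\infty$, following \cite{csw2}. For rates of convergence in the non-degenerate case, see \cite{jlwz}. Necessary conditions under the deterministic norming $n^{m/2}$ are due to Gin\'e and Zinn \cite{gz2}. The rank one part of Theorem 1 uses standard tools, and its estimate for the numerator also follows from the strong law in \cite{gz1}. The main content of Theorems 1 and 2 concerns higher ranks.

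\head{Remark 3.} In the mean, the jackknife counts the variance of the $k$th term of (\ref{hoef}) about $k$ times (Efron and Stein \cite{es}). The bound $\sigma^2\le1/r$ is a counterpart of this fact in distribution. It does not follow from it, because $J_n$ may stay random in the limit and depend on $U_n$. Indeed, the jackknife interval can undercover badly (Example 1). Particular polynomials with a normal ratio $G/|\nabla G|$ appear in \cite{shepp} and, in connection with Wald tests, in \cite{dx,pm}.

\head{Proof of Theorems 1 and 2.}
Let $\mathcal H_r$ be the set of polynomials $G$, in any finite number of variables, such that
$$\Delta G(y)-y\cdot\nabla G(y)=-rG(y),\qquad \E G^2(Y)=1,$$
where $Y$ is a standard Gaussian vector. These are normalized elements of the $r$th Wiener chaos. Let $\mathcal K_r$ be the weak closure of the set of laws of $G(Y)/|\nabla G(Y)|$, $G\in\mathcal H_r$. Let $d_{BL}$ be the bounded Lipschitz metric. We deduce Theorems 1 and 2 from the next two results, which are proved afterwards.

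\head{Theorem 3.} (i) \emph{$\mathcal K_r$ is compact. If the law of $T$ is in $\mathcal K_r$, then $T\ne0$ a.s., and there are numbers $a\in[0,r]$ and $b\in[r,r^2]$ such that, as $\varepsilon\downarrow0$,}
\begin{equation}\label{exp}
\E\frac{T^2}{T^2+\varepsilon^2Z^2}=1-a\varepsilon+b\varepsilon^2+o(\varepsilon^2).
\end{equation}
\emph{In particular, $T^2=_d\sigma^2Z^2$ implies $1/r^2\le\sigma^2\le1/r$.}

(ii) \emph{$\mathcal K_2$ consists of the laws of $G/H$, where}
\begin{equation}\label{two}
G=\sqrt2\,\beta Y_0+\sum_{j\ge1}\lambda_j(Y_j^2-1),\qquad
H=2\Big(\beta^2+\sum_{j\ge1}\lambda_j^2Y_j^2\Big)^{1/2},
\end{equation}
\emph{the $Y_j$ are independent standard normal, and $0<\beta^2+\sum\lambda_j^2<\infty$. Such a law is centred normal in exactly two cases. If all $\lambda_j$ vanish, it is $N(0,1/2)$. If $\beta=0$ and the nonzero $\lambda_j$ form one pair $\lambda,-\lambda$, it is $N(0,1/4)$.}

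\head{Theorem 4.} \emph{For every $r\ge1$ and $\eta>0$ there is $p<2$ such that, for every $F$ and every kernel of rank $r$ with $\E|h|^p<\infty$,}
$$\liminf_{n\to\infty}d_{BL}\big(\mathcal L(T_n),\mathcal K_r\big)\le\eta .$$

We also need a standard moment inequality (cf.\ \cite[Chapter 3]{dg}).

\head{Lemma 1.} \emph{Let $\eta_1,\ldots,\eta_N$ be independent. For $I\in C(N,k)$, let $f_I$ be a canonical function of $(\eta_i)_{i\in I}$ with values in a Euclidean space. Then, for $q\ge1$,}
$$\E\Big|\sum_If_I\Big|^q\le C_{k,q}\,\E\Big(\sum_I|f_I|^2\Big)^{q/2}.$$

\noindent\emph{Proof.} Colour the indices independently and uniformly with $k$ colours. The sum equals $k^k/k!$ times the average, over colourings, of the sum over the sets $I$ that receive all colours. By convexity it suffices to treat one colouring. Symmetrize one colour class at a time, and apply the Khinchine inequality for Hilbert space valued Rademacher chaos. \hfill$\Box$

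\medskip
For a symmetric canonical kernel $f$ of order $k$, put
$$S_n(f)=\sum_{I\in C(n,k)}f(X_I),\qquad D_n(f)=\Big(\sum_{I\ni i}f(X_I)\Big)_{i\le n}.$$
A direct calculation gives
\begin{equation}\label{jack}
J_n^2(f)=\frac{n-1}{n}\binom{n-1}{k}^{-2}\Big(|D_n(f)|^2-\frac{k^2}{n}S_n^2(f)\Big).
\end{equation}
Apply Lemma 1 to $f(X_I)(1,\mathbf 1_I)$, where $\mathbf 1_I\in\mathbb R^n$ is the indicator vector of $I$. For $1\le q\le2$ this yields
\begin{equation}\label{mz}
\big\|\,|S_n(f)|+|D_n(f)|\,\big\|_q\le Cn^{k/q}\|f\|_q .
\end{equation}
If $q<2$ and $f\in L^q$, the left side is in fact $o(n^{k/q})$. Indeed, $f$ is an $L^q$ limit of bounded canonical kernels, for which the left side is $O(n^{k/2})$.

Now let $h$ have rank $r$ and lie in $L^q$ with $q=2(r+1)/(r+2)$. Then $k(1-1/q)\ge r/2$ for $k>r$. Since (\ref{hoef}) holds for every subsample, the triangle inequality gives
\begin{equation}\label{red}
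\begin{split}
U_n-\theta&=\binom mrU_n(\tilde h_r)+o_P(n^{-r/2}),\\
J_n&=\binom mrJ_n(\tilde h_r)+o_P(n^{-r/2}).
\end{split}
\end{equation}

\medskip\noindent\emph{Theorem 1 for rank one.} Assume $\E|h|^{4/3}<\infty$, and use the notation of Theorem A with $\xi_i=\tilde h_1(X_i)$. For $k\ge2$, the sequence $S_j(\tilde h_k)$ is a martingale. By Doob's inequality,
$$\Big\|\max_{2^{l-1}<j\le2^l}j|U_j(\tilde h_k)|\Big\|_{4/3}
\le C2^{l(1-k)}\|S_{2^l}(\tilde h_k)\|_{4/3}=o(2^{l/2}).$$
Summing over $l$ gives $\max_{m\le j\le n}j|U_j(\tilde h_k)|=o_P(\sqrt n)$. The strong law gives $V_n^2/n\to\E\xi^2\in(0,\infty]$ and $n^{-1}\sum_{i\le n}\xi_i\to0$. Hence (\ref{jack}) and (\ref{red}) imply $nJ_n/(mV_n)\to_P1$, and
\begin{equation}\label{lin}
T_n(t)=(1+o_P(1))R_n(t)+o_P(1)\quad\text{uniformly in }t.
\end{equation}
Thus (a) implies (e), by Theorem A(i). The implications (e)$\Rightarrow$(d)$\Rightarrow$(c)$\Rightarrow$(b) hold for any kernel.

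Suppose that (b) holds. We adapt the fourth moment argument of \cite{ggm}. By (\ref{lin}) and Theorem A(ii), $\E R_n^2(1)\to1$ and $\E R_n^4(1)\to3$. Put $u_i=\xi_i/V_n$ and
$$A_{k_1\ldots k_j}=\E\sum u_{i_1}^{k_1}\cdots u_{i_j}^{k_j},$$
where the sum is over distinct indices. The sum is a fixed polynomial in $R_n(1)$ and the power sums $\sum_iu_i^k\in[-1,1]$, $k\ge2$. So each $A_{k_1\ldots k_j}$ is bounded in $n$.

Let $\ell(x)=\E e^{-x\xi^2}$, $\mu_k(x)=\E\xi^ke^{-x\xi^2}/\ell(x)$ and $2s=k_1+\cdots+k_j$. Writing $V_n^{-2s}$ as a gamma integral, we get
$$A_{k_1\ldots k_j}=\frac{n!}{(n-j)!\,\Gamma(s)}\int_0^\infty x^{s-1}\mu_{k_1}(x)\cdots\mu_{k_j}(x)\,\ell^n(x)\,dx .$$
The Cauchy--Schwarz inequality gives $A_{31}^2\le2A_{11}A_{33}$ and $A_{1111}^2\le CA_{11}A_{111111}$. Moreover,
$$A_{11}=\E R_n^2(1)-\PP(V_n>0)\to0,$$
while $A_{211}=A_{11}-2A_{31}$ and $A_{22}=\PP(V_n>0)-A_4$. Therefore
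$$\E R_n^4(1)=A_4+3A_{22}+4A_{31}+6A_{211}+A_{1111}=3-2A_4+o(1).$$
Hence $A_4\to0$, and (a) follows from Theorem A(iii).

\medskip\noindent\emph{Theorem 1 for rank $r\ge2$.} By Theorem 3(i), no law in $\mathcal K_r$ has $|T|=_d|Z|$. By compactness there are $\eta,\delta_r>0$ such that every law $\mu$ within distance $2\eta$ of $\mathcal K_r$ satisfies
$$\sup_{x\ge0}\big|\mu([-x,x])-\PP(|Z|\le x)\big|\ge\delta_r .$$
Theorem 4 now gives $p_r<2$ for which (\ref{gap}) holds. So (b) fails, and with it (c), (d) and (e). Statement (a) fails because $\tilde h_1=0$. Take $p(m)=\max(4/3,p_2,\ldots,p_m)$.

\medskip\noindent\emph{Theorem 2.} By Theorem 4 and compactness, a subsequence of $T_n$ converges to a law in $\mathcal K_r$. Theorem 3 gives (b) and the bounds in (a). Example 2 shows that the bounds are attained.

For (c), write $\tilde h_2(x,y)=\sum_j2\lambda_je_j(x)e_j(y)$ in $L^2$, with centred orthonormal $e_j$. Then
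$$n^{-1}\big(S_n(\tilde h_2),|D_n(\tilde h_2)|\big)\to_d(G,H),$$
where $(G,H)$ is given by (\ref{two}) with $\beta=0$. For a finite sum this follows from the central limit theorem, the law of large numbers, and $\max_{i\le n}e_j^2(X_i)=o_P(n)$. The general case follows from (\ref{mz}) with $q=2$. By (\ref{jack}) and (\ref{red}), $T_n\to_dG/H$. By Theorem 3(ii), this limit is centred normal exactly when the nonzero eigenvalues of $\tilde h_2$ form one opposite pair. That is equivalent to the stated form of $\tilde h_2$. \hfill$\Box$

\head{Proof of Theorem 3(i).} We restrict $G$ to a random ellipse, a device that Kane \cite{kane} used to count sign changes of Gaussian polynomials. This reduces the problem to trigonometric polynomials.

Write $\langle\cdot\rangle$ for the mean over $t\in[0,2\pi]$, put $z=e^{it}$, and let
$$P(w)=\re\frac{1+w}{1-w}=\frac{1-|w|^2}{|1-w|^2}>0,\qquad |w|<1 .$$
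Let $g\not\equiv0$ be a real trigonometric polynomial of exact degree $k$. Then $z^kg$ is a polynomial in $z$ of degree $2k$. List its roots with multiplicity: $\omega_1,\ldots,\omega_N$ on the unit circle, $\zeta_1,\ldots,\zeta_d$ inside it, and $1/\bar\zeta_1,\ldots,1/\bar\zeta_d$ outside. Thus $k=N/2+d$. Define
$$B(g)=k^2-\sum_{l,l'}P(\zeta_l\bar\zeta_{l'})-\sum_{j,l}P(\zeta_l\bar\omega_j)\ \le\ k^2 .$$
The next lemma shows that $B(g)$ governs two different regularizations of the possibly divergent integral $-\langle(g'/g)^2\rangle$.

\head{Lemma 2.} \emph{For $\varepsilon>0$, define $B_\varepsilon$ and $\tilde B_\varepsilon$ by}
$$\Big\langle\frac{g^2}{g^2+\varepsilon^2g'^2}\Big\rangle=1-\frac N2\varepsilon+B_\varepsilon\varepsilon^2,
\qquad \tilde B_\varepsilon=-\re\Big\langle\frac{g'^2}{(g+i\varepsilon)^2}\Big\rangle .$$
\emph{Then, as $\varepsilon\downarrow0$,}
\begin{itemize}
\item[(a)] \emph{$B_\varepsilon\to B(g)$, and $|B_\varepsilon|\le k^2+(4k+1)(k^2-B(g))$;}
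\item[(b)] \emph{$\limsup\tilde B_\varepsilon\le B(g)$, and $\tilde B_\varepsilon\le k^2$.}
\end{itemize}

\noindent\emph{Proof.} The case $k=0$ is trivial, so let $k\ge1$.

(a) We follow the complex-analytic proof of the invariance of Cauchy laws (cf.\ \cite{letac}), keeping the terms that come from the $\zeta_l$. The function
$$K(w)=\frac12\sum_j\frac{1+\bar\omega_jw}{1-\bar\omega_jw}+\sum_l\frac{1+\bar\zeta_lw}{1-\bar\zeta_lw}$$
is analytic with positive real part in the unit disc, and $K(0)=k$. We have
$$|g|=c\prod_j|1-\bar\omega_jz|\prod_l|1-\bar\zeta_lz|^2,\qquad
\frac{d}{dt}\log|1-wz|=\frac12\im\frac{1+wz}{1-wz}.$$
Hence $K=y+ix$ almost everywhere on the circle, where $x=g'/g$ and $y=\sum_lP(\bar\zeta_lz)$. By Poisson's formula, $\langle y\Psi\rangle=\sum_l\Psi(\zeta_l)$ for every bounded analytic $\Psi$. In particular $\langle y^2\rangle=\sum_{l,l'}P(\zeta_l\bar\zeta_{l'})$. Take means in the identity
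$$\frac1{1+i\varepsilon x}=\frac1{1+\varepsilon K}+\frac{\varepsilon y}{(1+\varepsilon K)^2}
+\frac{\varepsilon^2y^2}{(1+\varepsilon K)^2(1+i\varepsilon x)} .$$
The first term on the right has mean $1/(1+\varepsilon k)$. Since $k-d=N/2$, we find that $B_\varepsilon$ is the real part of
$$\frac{k^2}{1+\varepsilon k}+\sum_l\frac{(1+\varepsilon K(\zeta_l))^{-2}-1}{\varepsilon}
+\Big\langle\frac{y^2}{(1+\varepsilon K)^2(1+i\varepsilon x)}\Big\rangle .$$
This real part tends to $k^2-2\sum_l\re K(\zeta_l)+\langle y^2\rangle=B(g)$. The three terms are bounded in modulus by $k^2$, $2\sum_l|K(\zeta_l)|$ and $\langle y^2\rangle$. The stated bound follows from
$$|K(\zeta_l)|\le k\,\frac{1+|\zeta_l|}{1-|\zeta_l|}\le2kP(|\zeta_l|^2).$$

(b) The curve $g+i\varepsilon$ has winding number zero about the origin. So $z^k(g+i\varepsilon)$ has $k$ roots $\alpha_u$ inside the circle and $k$ roots $1/\beta_v$ outside it, and
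$$g+i\varepsilon=c_\varepsilon\prod_u(1-\alpha_u/z)\prod_v(1-\beta_vz).$$
Taking the logarithmic derivative gives
$$\frac{g'}{g+i\varepsilon}=i\sum_{n\ge1}\Big(z^{-n}\sum_u\alpha_u^n-z^n\sum_v\beta_v^n\Big).$$
The square of this series has mean $2\sum_{u,v}\alpha_u\beta_v/(1-\alpha_u\beta_v)$. Therefore
$$\tilde B_\varepsilon=k^2-\sum_{u,v}P(\alpha_u\beta_v)\le k^2 .$$
As $\varepsilon\downarrow0$, $d$ of the $\alpha_u$ tend to the $\zeta_l$, and $d$ of the $\beta_v$ tend to the $\bar\zeta_l$. Their pairs contribute $\sum_{l,l'}P(\zeta_l\bar\zeta_{l'})$ in the limit. Each remaining root tends to one of the $\omega_j$. Whichever side of the circle it lies on, its pairs with the $d$ roots just mentioned on the other side contribute $\sum_lP(\zeta_l\bar\omega_j)$ in the limit, because $P(w)=P(\bar w)$. All other terms of the sum are positive. \hfill$\Box$

\medskip
We return to Theorem 3(i). For $G\in\mathcal H_r$ and smooth $\psi$ with bounded derivative, Gaussian integration by parts gives
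\begin{equation}\label{ibp}
\E\big[|\nabla G|^2\psi'(G)\big]=r\,\E[G\psi(G)].
\end{equation}
In particular $\E|\nabla G|^2=r$. By the Carbery--Wright inequality \cite{cw}, a nonzero Gaussian polynomial $Q$ of degree at most $k$ satisfies $\PP(|Q|\le\delta\|Q\|_2)\le Ck\delta^{1/k}$, with $C$ absolute. Applied to $G$ and $|\nabla G|^2$, this shows that $|G|$ and $|\nabla G|$ are tight in $(0,\infty)$, uniformly over $\mathcal H_r$. So $\mathcal K_r$ is compact, and its laws have no atom at zero.

Let $G_\nu\in\mathcal H_r$ with $G_\nu/|\nabla G_\nu|\to_dT$. For independent standard Gaussian vectors $Y,Y'$, put
$$g_\nu(t)=G_\nu(Y\cos t+Y'\sin t).$$
This is a stationary random trigonometric polynomial of degree at most $r$, and $\E\langle g_\nu^2\rangle=1$. Along a subsequence its coefficients converge jointly in law to those of a stationary trigonometric polynomial $g$. Since
$$(g_\nu(0),g_\nu'(0))=_d\big(G_\nu(Y),\,|\nabla G_\nu(Y)|\,Z\big),$$
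we have $g(0)\ne0$ a.s.\ and $g'(0)/g(0)=_dZ/T$.

By hypercontractivity, the fourth moments of $g_\nu'(0)$ are bounded. We may therefore pass to the limit in (\ref{ibp}) with $\psi(x)=1/(x+i\varepsilon)$. Using stationarity, we obtain
$$\E\tilde B_\varepsilon=r\,\E\frac{g^2(0)}{g^2(0)+\varepsilon^2}\longrightarrow r
\qquad(\varepsilon\downarrow0).$$
Lemma 2(b) and Fatou's lemma, applied to $r^2-\tilde B_\varepsilon\ge0$, give $\E B(g)\ge r$. Since $B(g)\le r^2$, the variable $B(g)$ is integrable. Now Lemma 2(a), stationarity and dominated convergence give (\ref{exp}), with
\begin{equation}\label{ab}
a=\tfrac12\E N\in[0,r],\qquad b=\E B(g)\in[r,r^2].
\end{equation}
If $T^2=_d\sigma^2Z^2$, then $\sigma Z/T$ is standard Cauchy, and the left side of (\ref{exp}) equals $1/(1+\varepsilon/\sigma)$. Hence $a=1/\sigma$ and $b=1/\sigma^2$. \hfill$\Box$

\head{Proof of Theorem 3(ii).} The description of $\mathcal K_2$ is a standard argument (cf.\ \cite{np}). After a rotation, $G_\nu\in\mathcal H_2$ has the form $\sum_j\lambda_{\nu j}(y_j^2-1)$, where $\sum_j\lambda_{\nu j}^2=1/2$ and $|\lambda_{\nu j}|$ is nonincreasing in $j$. Pass to a subsequence along which $\lambda_{\nu j}\to\lambda_j$ for all $j$, and put $\beta^2=1/2-\sum\lambda_j^2$. Since $|\lambda_{\nu j}|\le j^{-1/2}$, Lyapunov's theorem and Chebyshev's inequality apply to the terms with large $j$. They give $(G_\nu,|\nabla G_\nu|)\to_d(G,H)$. Conversely, up to scaling, every pair (\ref{two}) is such a limit: keep $\lambda_1,\ldots,\lambda_\nu$ and add $\nu$ coefficients equal to $\beta/\sqrt\nu$.

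The first listed case clearly gives $N(0,1/2)$. The second gives $N(0,1/4)$, by polar coordinates. Conversely, suppose that $T=G/H$ is $N(0,\sigma^2)$. By part (i), $1/4\le\sigma^2\le1/2$.

\medskip\noindent\emph{Case 1: $\beta=0$ and only finitely many $\lambda_j$ are nonzero.} If $\sum\lambda_j\ne0$, small values of $|Y|$ give $|T|$ a tail bounded below by a power, which is impossible. So $G=\sum\lambda_jY_j^2$, and $|T|\le|Y|/2$ by the Cauchy--Schwarz inequality. Comparing tails gives $\sigma\le1/2$. Thus $\sigma=1/2$ and $a=2$.

Apply (\ref{ab}) to the constant sequence $G_\nu=G/\|G\|_2$. It shows that $N=4$ a.s., so $G(Y\cos t+Y'\sin t)$ a.s.\ vanishes for some $t$. If two of the $\lambda_j$ had the same sign, the quadratic form $G$ would be definite on the span of $Y,Y'$ with positive probability. Hence the nonzero $\lambda_j$ form one opposite pair.

\medskip\noindent\emph{Case 2: $\beta\ne0$ or infinitely many $\lambda_j$ are nonzero.} We show that $G$ is normal. The use of Mellin transforms is akin to Laha's treatment \cite{laha} of quotients with a Cauchy law.

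Let $\varphi$ be the characteristic function of $G$. Then
$$|\varphi(t)|=e^{-\beta^2t^2}\prod_j(1+4\lambda_j^2t^2)^{-1/4},\qquad
\frac{\varphi'(t)}{\varphi(t)}=-2\beta^2t-\sum_j\frac{2\lambda_j^2t}{1-2i\lambda_jt}.$$
So $\varphi$ decays faster than any power, and $|\varphi'(t)|\le C|t\varphi(t)|$.

Let $G'$ be an independent copy of $G$. For $\rho>0$ and $u=\rho-1/\rho$ we have
\begin{equation}\label{copy}
\rho G-G'/\rho=_d uG+HZ .
\end{equation}
Indeed, the form $uy^2+2yy'$ has eigenvalues $\rho$ and $-1/\rho$, which accounts for each $\lambda_j$. The remaining normal terms have variance $2\beta^2(u^2+2)$ on both sides. By (\ref{copy}), Fubini's theorem and the substitution $c=tH$,
\begin{align*}
\int_0^\infty\Big(\varphi(\rho t)\overline{\varphi(t/\rho)}-|\varphi(t)|^2\Big)\frac{dt}t
&=\E\int_0^\infty e^{-c^2/2}(e^{icuT}-1)\frac{dc}c\\
&=-\frac12\log(1+\sigma^2u^2).
\end{align*}
Put $\psi(x)=\varphi(e^x)$ and $\rho=e^{y/2}$. Define $\gamma\in[0,\pi/2]$ by $\cos\gamma=1/(2\sigma^2)-1$. Then
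$$1+\sigma^2u^2=4\sigma^2\cosh\frac{y+i\gamma}2\,\cosh\frac{y-i\gamma}2 .$$
Differentiating twice in $y$ gives
\begin{equation}\label{auto}
\int_{\mathbb R}\psi'(x+y)\overline{\psi'(x)}\,dx=\frac{\kappa(y+i\gamma)+\kappa(y-i\gamma)}2,
\end{equation}
where $\kappa(y)=1/(4\cosh^2(y/2))$ is the logistic density. Its two-sided Laplace transform is $\Gamma(1+s)\Gamma(1-s)$ for $|\re s|<1$.

The function
$$M(s)=-\frac1{\Gamma(1-s)}\int_0^\infty t^{-s}\varphi'(t)\,dt$$
is analytic for $\re s<1$. For $0<\re s<1$, integration by parts gives
$$M(s)=\frac{s}{\Gamma(1-s)}\int_0^\infty t^{-s-1}(1-\varphi(t))\,dt=\E(-iG)^s,$$
with the principal power. The last expression is analytic for $\re s>0$, so $M$ extends to an entire function. Taking Laplace transforms in (\ref{auto}), we obtain
\begin{equation}\label{fe}
M(s)\,\overline{M(-\bar s)}=\cos\gamma s .
\end{equation}
Thus the zeros of $M$ are simple, and they are of the form $s_k=\pm(k-\frac12)\pi/\gamma$, with exactly one sign for each $k\ge1$. Let $\Pi(s)=\prod_k(1-s/s_k)e^{s/s_k}$, with $\Pi=1$ if $\gamma=0$. Then $\Pi$ has order at most one, and $\Pi(s)\Pi(-s)=\cos\gamma s$.

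The function $w=\log|M/\Pi|$ is harmonic in the plane. By (\ref{fe}) it vanishes on the imaginary axis. Since $\|G\|_q\le Cq$ for $q\ge1$, we have $\log|M(s)|\le C(1+|s|^{3/2})$ for $\re s\ge0$. The same upper bound holds for $w$. To see this, write $M/\Pi=M(s)\Pi(-s)/\cos\gamma s$, and use the maximum principle in small discs around the zeros of the cosine.

Expand $w(iRe^{-i\vartheta})=\sum_{n\ge1}c_nR^n\sin n\vartheta$. For $0\le\vartheta\le\pi$ we have $|\sin n\vartheta|\le n\sin\vartheta$, and hence
$$\frac\pi2|c_n|R^n\le n\int_0^\pi(2w^+-w)\sin\vartheta\,d\vartheta\le Cn(1+R^{3/2}).$$
So $c_n=0$ for $n\ge2$, and $w(s)=c_1\re s$. For real $s\to\infty$, the factors of $\Pi(s)$ with $|s_k|>s$ have modulus at most one. Therefore
$$\log|M(s)|\le c_1s+\sum_{|s_k|\le s}\Big(\frac s{|s_k|}+\log\Big(1+\frac s{|s_k|}\Big)\Big)
\le\frac\gamma\pi s\log s+O(s).$$
Since $\gamma\le\pi/2$, this gives $\E G^{2k}=|M(2k)|\le(Ck)^k$. If some $\lambda_j\ne0$, Jensen's inequality would give $\E G^{2k}\ge\lambda_j^{2k}\E(Z^2-1)^{2k}\ge(ck)^{2k}$ with $c>0$. Hence all $\lambda_j$ vanish. \hfill$\Box$

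\head{Proof of Theorem 4.} We begin with an invariance principle in the spirit of \cite{moo}, which also tracks the gradient.

Fix $L\ge2$ and let $\mathcal E=\{w\in\mathbb R^L:\sum_lw_l=0\}$. Let $\kappa_1,\ldots,\kappa_n$ be independent and uniform on $\{1,\ldots,L\}$. Define $\xi_i\in\mathcal E$ by
$$\xi_{i,l}=\sqrt L\,\big(\mathbf 1\{\kappa_i=l\}-1/L\big).$$
These vectors are centred and have identity covariance on $\mathcal E$. Let $Y_1,\ldots,Y_n$ be independent standard Gaussian vectors in $\mathcal E$.

Consider $G=\sum_{I\in C(n,r)}G_I$ on $\mathcal E^n$, where $G_I$ is a multilinear form in the blocks $w_i$, $i\in I$. Write $\|G\|^2=\E G^2(Y)=\E G^2(\xi)$, and let $\nabla_i$ be the gradient in $w_i$. Put
$$\tau_i=\sum_{I\ni i}\|G_I\|^2,\qquad \tau_{ij}=\sum_{I\ni i,j}\|G_I\|^2,\qquad \tau=\max_i\tau_i .$$
Since $G$ is harmonic and homogeneous of degree $r$, we have $G/\|G\|\in\mathcal H_r$ unless $G=0$.

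\head{Lemma 3.} \emph{Fix $r$, $L$ and a bounded continuous $\phi:\mathbb R^2\to\mathbb R$. As $\tau\to0$, uniformly in $n$ and in $G$ with $\|G\|\le2$,}
$$\E\phi\Big(G(\xi),\big|(\xi_i\cdot\nabla_iG(\xi))_{i\le n}\big|\Big)-\E\phi\big(G(Y),|\nabla G(Y)|\big)\to0 .$$

\noindent\emph{Proof.} Constants in this proof depend on $r$ and $L$. We have $|G_I(w)|\le\|G_I\|\prod_{i\in I}|w_i|$, and similarly for $\nabla_iG_I$. So Lemma 1 and Minkowski's inequality give $\|\nabla_iG(\xi)\|_4\le C\tau_i^{1/2}$. Likewise, the part of $\nabla_iG(\xi)$ that involves $\xi_j$ has $L^4$ norm at most $C\tau_{ij}^{1/2}$.

Put $A_i=(\xi_i\cdot\nabla_iG(\xi))^2-|\nabla_iG(\xi)|^2$, and let $\E_i$ integrate out $\xi_i$. Then
$$\E_iA_i=0,\qquad \|A_i\|_2\le C\tau_i,\qquad \|A_i-\E_jA_i\|_2\le C(\tau_i\tau_{ij})^{1/2}\quad(j\ne i).$$
For $i\ne j$ it follows that
$$\E A_iA_j=\E(A_i-\E_jA_i)(A_j-\E_iA_j)\le C\tau\tau_{ij}.$$
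Hence $\E(\sum_iA_i)^2\le C\tau$. By tightness, we may replace the second argument of $\phi$ in the first expectation by $|\nabla G(\xi)|$.

Now replace the $\xi_j$ by the $Y_j$, one at a time. The vector $(G,\nabla G)$ is affine in $w_j$. At every stage, its part that is linear in $w_j$ has $L^4$ norm at most $C\tau_j^{1/2}$, again by Lemma 1. For real $u$ and $v>0$, the function $(x,y)\mapsto\exp(iux-v|y|^2)$ has third derivatives bounded independently of the dimension. The first two moments of $\xi_j$ and $Y_j$ agree. By Taylor's formula, the total change in the expectation of this function is at most $C_{u,v}\sum_j\tau_j^{3/2}=O(\tau^{1/2})$. These transforms determine the law of $(G,|\nabla G|)$, and tightness completes the proof. \hfill$\Box$

\medskip
Suppose that Theorem 4 fails for some $r$ and $\eta$. Then there are $p_\nu\uparrow2$, distributions $F_\nu$, and kernels $h_\nu\in L^{p_\nu}$ of rank $r$, for each of which
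\begin{equation}\label{far}
d_{BL}(\mathcal L(T_n),\mathcal K_r)>\eta\quad\text{for all large }n.
\end{equation}
We may assume $p_\nu\ge2(r+1)/(r+2)$, so that (\ref{red}) applies to each kernel.

\medskip\noindent\emph{Step 1: choice of sample sizes.} Let $f=f_\nu$ be the $r$th projection of $h_\nu$. Put $Q_n=U_n(f^2)$ and $\alpha(n)=\E\sqrt{Q_n}$. The average of $Q_n$ over all permutations of $N>n$ observations is $Q_N$. So $\alpha$ is nondecreasing, by concavity. Also
$$0<\E|f|\le\alpha(n)\le n^{\epsilon_\nu}\|f\|_{p_\nu},\qquad \epsilon_\nu=r(1/p_\nu-1/2)\to0 .$$
Choose integers $K_\nu\ge2$ with $K_\nu\to\infty$ and $K_\nu^{\epsilon_\nu}\to1$. By the growth bound, infinitely many $n$ satisfy
$$\alpha(K_\nu n)\le(1+1/\nu)K_\nu^{\epsilon_\nu}\alpha(n).$$
Choose such an $n=n_\nu\ge\nu$ for which (\ref{far}) holds. Take it so large that, with probability at least $1-1/\nu$, both remainders in (\ref{red}) are at most $\nu^{-1}n^{-r/2}\E|f|$ in modulus. Rescale $h_\nu$ so that $\alpha(n)=1$.

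From now on, limits are taken as $\nu\to\infty$, and $\nu$ is suppressed. We have $\alpha(Ln)\to1$ for every fixed $L$. Put
$$(S,D)=\binom nr^{-1/2}(S_n(f),D_n(f)).$$
By Lemma 1 with $q=1$, the pair $(S,|D|)$ is tight. Passing to a subsequence, we may assume that its law converges to some $\mu$.

We shall show that $\mu$ is in the closure of the laws of $(G(Y),|\nabla G(Y)|)$, $G\in\mathcal H_r$. Its second coordinate is then a.s.\ positive. So (\ref{jack}) and (\ref{red}) show that $T_n$ converges to a law in $\mathcal K_r$, contradicting (\ref{far}).

\medskip\noindent\emph{Step 2: no observation dominates.} We claim that, for fixed $L$ and $N=Ln$,
\begin{equation}\label{stab}
\E\big|\sqrt{Q_N}-1\big|\to0,\qquad
\max_{i\le N}\binom Nr^{-1}\sum_{I\in C(N,r),\,I\ni i}f^2(X_I)\to_P0 .
\end{equation}
Put $A=\sqrt{Q_N}$ and $B=\sqrt{Q_{2N}}$. Averaging over permutations gives $\E(A^2/B)=\E B$, with $0/0=0$. Hence
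$$(\E|A-B|)^2\le\E B\cdot\E\frac{(A-B)^2}{B}=2\,\E B\,(\E B-\E A)\to0 .$$
The same holds for the independent copy $A'$ of $A$ computed from $X_{N+1},\ldots,X_{2N}$. Thus $\E|A-\E A|\le\E|A-A'|\to0$, which proves the first claim.

For the second, let $\Sigma$ be an independent uniform $N$-element subset of $\{1,\ldots,2N\}$. Let $Q_\Sigma$ be the corresponding version of $Q_N$. Then $Q_\Sigma-Q_{2N}\to_P0$ and $Q_\Sigma\le CQ_{2N}$, so $\E_\Sigma|Q_\Sigma-Q_{2N}|\to_P0$. Conditioning on the event $i\notin\Sigma$, which has probability $1/2$, gives
$$\max_{i\le2N}\Big|\binom{2N-1}r^{-1}\sum_{I\in C(2N,r),\,I\not\ni i}f^2(X_I)-Q_{2N}\Big|
\le2\,\E_\Sigma|Q_\Sigma-Q_{2N}| .$$
This proves the second claim for $2N$, and hence for $N$.

\medskip\noindent\emph{Step 3: construction of a polynomial.} Arrange $Ln$ independent observations as an array $(X_{i,l})$, $i\le n$, $l\le L$, independent of the $\kappa_i$. Realize the sample as $X_i=X_{i,\kappa_i}$. For $I\in C(n,r)$ and $l\in\{1,\ldots,L\}^I$, put
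$$f_{I,l}=\binom nr^{-1/2}f\big((X_{i,l_i})_{i\in I}\big),\qquad
G_I(w)=L^{-r/2}\sum_lf_{I,l}\prod_{i\in I}w_{i,l_i}.$$
Given the array, $G=\sum_IG_I$ is a polynomial of the kind in Lemma 3. We have $\|G_I\|^2\le L^{-r}\sum_lf_{I,l}^2$. Together with (\ref{stab}), this gives
\begin{equation}\label{norm}
\|G\|^2\le L^{-r}\sum_{I,l}f_{I,l}^2\le(1+o(1))Q_{Ln},\qquad \tau\to_P0 .
\end{equation}
Let $v_I=(1,\mathbf 1_I,e_I)$, where $(e_I)$ is the standard basis of $\mathbb R^{C(n,r)}$. Then
$$\mathbf R:=\sum_I\Big(\binom nr^{-1/2}f(X_I)-G_I(\xi)\Big)v_I=\sum_{I,l}c_{I,l}f_{I,l}v_I,$$
where
$$c_{I,l}=\prod_{i\in I}\mathbf 1\{\kappa_i=l_i\}-\prod_{i\in I}\big(\mathbf 1\{\kappa_i=l_i\}-1/L\big).$$
These coefficients satisfy $\E c_{I,l}^2=L^{-r}(1-(1-1/L)^r)\le rL^{-r-1}$. Apply Lemma 1 with $q=1$ to the array, given the $\kappa_i$. Then apply Jensen's inequality in the $\kappa_i$. By (\ref{norm}), the result is
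\begin{equation}\label{err}
\limsup\E|\mathbf R|\le C_rL^{-1/2}.
\end{equation}
The first two blocks of $\mathbf R$ are $S-G(\xi)$ and $D-(\xi_i\cdot\nabla_iG(\xi))_{i\le n}$. The third block shows that
$$\E\|G\|\ge\E\Big(\sum_IG_I^2(\xi)\Big)^{1/2}\ge\alpha(n)-\E|\mathbf R| .$$
Since $\E(\|G\|-1)^+\to0$ by (\ref{stab}) and (\ref{norm}), it follows that
\begin{equation}\label{one}
\limsup\E\big|\|G\|-1\big|\le C_rL^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 4: fixing the array.} Let $\phi$ be $1$-Lipschitz and bounded by $1$. Write the orthogonal Hoeffding decomposition of $\phi(S,|D|)$ as $\sum_I\phi_I(X_I)$, where $I$ ranges over all subsets of $\{1,\ldots,n\}$. Conditioning on the array replaces $\phi_I(X_I)$ by an average of $L^{|I|}$ orthogonal copies. Hence $\E[\phi(S,|D|)\mid\text{array}]$ has variance at most $1/L$.

Put $\hat G=G/\|G\|$, and let $\hat G$ be any fixed element of $\mathcal H_r$ if $G=0$. Combine the variance bound with (\ref{err}), (\ref{one}), and Lemma 3 applied conditionally on the array. We obtain
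$$\limsup\E\Big|\int\phi\,d\mu-\E_Y\phi\big(\hat G(Y),|\nabla\hat G(Y)|\big)\Big|\le C_rL^{-1/2}.$$
Given finitely many such $\phi$, take $L$ large and then $\nu$ large. Some realization of the array makes all the corresponding differences as small as we wish. Thus $\mu$ lies in the required closure. This completes the proof of Theorem 4. \hfill$\Box$

\head{Remark 4.} The exponent $p(m)$ comes from compactness, and we have no explicit value for it. The proof gives a Gaussian approximation only at selected sample sizes, which is enough when $T_n$ converges along the whole sequence. We have not decided whether Theorem 1 holds for degenerate kernels under $\E|h|^{4/3}<\infty$ alone. Nor do we know, for $r\ge3$, whether the variances in Example 2 are the only possible ones.

\head{Example 1.} As in \cite{n1}, let $X_1$ have density $|x-a|^{-3}$ on $|x-a|\ge1$, and let $h=x_1\cdots x_m$. All moments of $h$ below two are finite. If $a\ne0$, the statements of Theorem 1 hold. If $a=0$ and $m\ge2$, they all fail.

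For $a=0$ and $m=2$, write $\Sigma_n=\sum_{i\le n}X_i$. Then $2S_n(h)=\Sigma_n^2-\sum_iX_i^2$ and $D_n(h)=(X_i\Sigma_n-X_i^2)_{i\le n}$. Theorem A and (\ref{jack}) give
$$T_n\to_d\frac{Z^2-1}{2|Z|}.$$
This limit has no mean. The nominal $95\%$ interval $U_n\pm1.96J_n$ has asymptotic coverage of about $81\%$.

\head{Example 2.} Let $r=r_1+\cdots+r_s$ with positive integers $r_a$. We construct a canonical kernel of order $r$, with all moments below two, for which
\begin{equation}\label{ex}
T_n\to_dN\big(0,(\sqrt{r_1}+\cdots+\sqrt{r_s})^{-2}\big).
\end{equation}
The choices $s=1$ and $s=r$ give the two bounds in Theorem 2(a).

Let each observation encode a label and an independent symmetric sign. The label equals $(a,j)$ with probability $2^{-j}/s$, for $1\le a\le s$ and $j\ge1$. Define a kernel $f_a$ of order $r_a$ as follows. If all its arguments have the same label $(a,j)$, it equals $(s2^j)^{r_a/2}$ times the product of their signs. Otherwise it is zero. For $p<2$,
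$$\E|f_a|^p=\sum_j(s2^j)^{r_a(p/2-1)}<\infty .$$
Let $h$ vanish unless, for each $a$, exactly $r_a$ of its arguments have a label beginning with $a$. In that case let $h$ be the product of the $f_a$ evaluated on these groups. Then $h$ is canonical and has all moments below two. Moreover $S_n(h)=\prod_aS_n(f_a)$ and, when this product is nonzero,
$$\frac{|D_n(h)|^2}{S_n^2(h)}=\sum_a\frac{|D_n(f_a)|^2}{S_n^2(f_a)} .$$

Given the labels, the contributions of different labels to
$$\binom n{r_a}^{-1/2}S_n(f_a)\qquad\text{and}\qquad\binom n{r_a}^{-1}|D_n(f_a)|^2$$
are independent. Suppose that $(a,j)$ occurs $N_{aj}$ times, and put $v_{aj}=(s2^j)^{r_a}\binom{N_{aj}}{r_a}/\binom n{r_a}$. Its first contribution has conditional mean $0$ and variance $v_{aj}$, and its second has conditional mean $r_av_{aj}$. By Lemma 1, their conditional fourth and second moments, respectively, are at most $Cv_{aj}^2$.

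Put $\ell=\log_2n$. With probability tending to one, no label with $j>\ell+\sqrt\ell$ occurs. By Chebyshev's inequality, $v_{aj}\to_P1$ uniformly in $j\le\ell-\sqrt\ell$. Since $\E v_{aj}=1$, the remaining $v_{aj}$ add up to $O_P(\sqrt\ell)$. Lyapunov's theorem and Chebyshev's inequality now show that
$$\Big(\frac{S_n(f_a)}{|D_n(f_a)|}\Big)_{a\le s}\to_d\Big(\frac{Z_a}{\sqrt{r_a}}\Big)_{a\le s},$$
with independent standard normal $Z_a$. By (\ref{jack}), $T_n$ converges to a symmetric variable $T$ with $T^{-2}=\sum_ar_a/Z_a^2$. Since $\E e^{-x/Z^2}=e^{-\sqrt{2x}}$, this sum has the law of $(\sum_a\sqrt{r_a})^2/Z^2$, as in \cite{shepp}. This proves (\ref{ex}).

\begin{thebibliography}{99}
\bibitem{arv} Arvesen, J. N. (1969). Jackknifing $U$-statistics. \emph{Ann. Math. Statist.} \textbf{40}, 2076--2100.
\bibitem{cw} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} \textbf{8}, 233--248.
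\bibitem{csw} Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2003). Donsker's theorem for self-normalized partial sums processes. \emph{Ann. Probab.} \textbf{31}, 1228--1240.
\bibitem{csw2} Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2008). Asymptotics of Studentized $U$-type processes for changepoint problems. \emph{Acta Math. Hungar.} \textbf{121}, 333--357.
\bibitem{dg} de la Pe\~na, V. H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence.} Springer, New York.
\bibitem{dx} Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. \emph{Bernoulli} \textbf{22}, 38--59.
\bibitem{es} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9}, 586--596.
\bibitem{ggm} Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} \textbf{25}, 1514--1531.
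\bibitem{gz1} Gin\'e, E. and Zinn, J. (1992). Marcinkiewicz type laws of large numbers and convergence of moments for $U$-statistics. In \emph{Probability in Banach Spaces 8}, 273--291. Birkh\"auser, Boston.
\bibitem{gz2} Gin\'e, E. and Zinn, J. (1994). A remark on convergence in distribution of $U$-statistics. \emph{Ann. Probab.} \textbf{22}, 117--125.
\bibitem{hof} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.
\bibitem{jlwz} Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). Optimal normal approximation for symmetric statistics. arXiv:2610.02724.
\bibitem{kane} Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} \textbf{20}, 389--412.
\bibitem{laha} Laha, R. G. (1959). On the laws of Cauchy and Gauss. \emph{Ann. Math. Statist.} \textbf{30}, 1165--1174.
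\bibitem{letac} Letac, G. (1977). Which functions preserve Cauchy laws? \emph{Proc. Amer. Math. Soc.} \textbf{67}, 277--286.
\bibitem{ms} Miller, R. G. Jr. and Sen, P. K. (1972). Weak convergence of $U$-statistics and von Mises' differentiable statistical functions. \emph{Ann. Math. Statist.} \textbf{43}, 31--41.
\bibitem{moo} Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} \textbf{171}, 295--341.
\bibitem{n1} Nasari, M. M. (2009). On weak approximation of $U$-statistics. arXiv:0901.2343.
\bibitem{n2} Nasari, M. M. (2009). Studentized processes of $U$-statistics. arXiv:0906.5101.
\bibitem{np} Nourdin, I. and Poly, G. (2012). Convergence in law in the second Wiener/Wigner chaos. \emph{Electron. Commun. Probab.} \textbf{17}, no.~36.
\bibitem{ob} O'Brien, G. L. (1980). A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{J. Appl. Probab.} \textbf{17}, 539--545.
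\bibitem{pm} Pillai, N. S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and L\'evy. \emph{Ann. Statist.} \textbf{44}, 2089--2097.
\bibitem{shepp} Shepp, L. (1964). Normal functions of normal random variables. \emph{SIAM Rev.} \textbf{6}, 459--460.
\end{thebibliography}
\end{document}
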